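# Transfer Learning from a Densely Sampled Source: Minimax Rates for Locally Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsely observed time series is often accompanied by a related series recorded $k$ times as often over the same period. We determine what such a source is worth for time-varying nonparametric regression. Existing transfer bounds require the source to be weakly dependent in its own index, which fails as $k$ grows. We obtain the minimax uniform rate, including logarithmic factors, for every $k$, every dimension and every Hölder smoothness above one. The covariates have roughness index $H\in(0,1)$, and the errors are exogenous with index $G\in(0,1/2]$, where $H\ne G+1/2$. The contribution of the source is the largest of five terms. For moderate $k$ it acts like an independent sample $k^{2G}$ times larger than its actual size. For large $k$ its value saturates. The rate is attained by an explicit estimator built from differences of nearby observations. It does not use the law of the covariates, and it adapts to the smoothness and to the similarity of the domains. The lower bound holds for every admissible covariate process.

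## 1 Introduction

Local stationarity describes a time series whose law changes slowly over the observation period (Dahlhaus, 1997). Vogt (2012), building on Hansen (2008), developed kernel regression in this setting, with a regression function $m(u,x)$ of rescaled time and $d$ covariates. Smoothing in $d+1$ directions needs many observations, and a weekly or monthly record seldom has enough.

Transfer learning supplements such a *target* with a related *source*. For independent samples, Wang et al. (2016) studied regression functions with a smooth difference, and Cai and Pu (2024) obtained adaptive minimax rates. Recent work treats localized transfer (Halconruy et al., 2026) and covariate shift with dependent data (Kengne and Mossa Ockegna, 2026).

Park (2025) brought transfer learning to locally stationary regression. A target with $T_0$ observations and a source with $T_1\gg T_0$ observations cover the same period. The source is smoothed locally linearly, and a bias function of curvature $\eta$ is fitted to the target residuals. With optimal bandwidths, and apart from remainders due to local stationarity, the resulting uniform bound is
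$$
\Big(\frac{\log T_1}{T_1}\Big)^{\frac2{d+5}}+\eta^{\frac{d+1}{d+5}}\Big(\frac{\log T_0}{T_0}\Big)^{\frac2{d+5}}. \tag{1}
$$

The theory behind (1) assumes that the source mixes at a fixed rate in its own index. In the motivating application, however, daily and weekly fuel prices follow the same crude oil market. The source is larger because it samples the same kind of motion more often, so its neighbouring observations become more alike as $k=T_1/T_0$ grows. The value of denser sampling is therefore not determined by (1).

We determine it. Suppose, for example, that the covariates and errors move like diffusions, that the regression functions have two derivatives, and that $d\le4$. The minimax rate is then
$$
\Big(\frac{\log T_0}{T_0}\Big)^{\frac25}+\Big(\frac{\log T_0}{T_0\,k^2}\Big)^{\frac2{d+5}}+\eta^{\frac{d+1}{d+5}}\Big(\frac{\log T_0}{T_0}\Big)^{\frac2{d+5}}. \tag{2}
$$
Thus $T_0k$ dependent observations do the work of $T_0k^2$ independent ones. The gain continues until the dimension of the covariates has disappeared from the source error, and then it stops. The source term in (1) is polynomially too pessimistic for moderate powers $k$ of $T_0$, and unattainable for large ones. In general three further terms appear.

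The gain has a simple origin. Between neighbouring dates the error changes little, while the covariate may cross many bandwidths. Differences of responses therefore measure differences of $m$ very accurately. Recovering $m$ from them is harder, because they connect only nearby points along a random path of unknown law. We use an exact multiscale representation of a kernel average by such differences, and apply it repeatedly to residuals on fresh data.

Several earlier results are related. At a fixed sampling step, prewhitening improves the variance constant of kernel regression (Xiao et al., 2003; Linton and Mammen, 2008). Yang (2001) showed that dependent errors can limit the rate through the difficulty of estimating a mean. The effect of path roughness and sampling step on density estimation is studied by Castellana and Leadbetter (1986) and Amorino and Gloter (2022). Datta and Stein (2025) use differencing to estimate a linear slope under infill sampling, and their threshold is our line $H=G+1/2$. To our knowledge, the minimax rate of nonparametric transfer from such a densely sampled series has not been obtained before.

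Section 2 describes the sampling scheme. Section 3 treats the dense series, and Section 4 gives the transfer estimator and the lower bound. Sections 5 and 6 contain examples and discussion. Proofs are in the appendices.

## 2 Dense sampling of locally stationary time series

### 2.1 Notation

Fix $d\ge1$, $L\ge1$, smoothness limits $1<s_0\le\bar s$, and indices $H\in(0,1)$ and $G\in(0,1/2]$ with $H\ne G+1/2$. Unless stated otherwise, constants $c,C$ depend only on these numbers. Results hold once the span $n$ and the target size $T_0$ exceed such a constant, uniformly in $k$. Put
$$
\nu=\min\Big\{2,\frac{1+2G}{H}\Big\},\qquad \kappa=1+2G-\nu H,\qquad \alpha=\frac{s_0-1}{(2s_0+1)(d+3)}<\frac18 .
$$
If $H<G+1/2$, then $\nu=2$ and $\kappa>0$. Otherwise $1<\nu<2$ and $\kappa=0$.

Let $S=[0,1]^d$ and $D=[0,1]\times S$. We write $|\cdot|$ for the maximum norm, $B(x,r)$ for its balls, and $\|\cdot\|_\infty$ for the supremum over $D$. Let $[f]_s$ be the largest Hölder constant on $D$, with exponent $s-\lceil s\rceil+1$, of the derivatives of $f$ of order $\lceil s\rceil-1$. The class $\mathcal H^s$ consists of the functions on $[0,1]\times\mathbb R^d$ with $[f]_s\le L$ whose derivatives up to that order are bounded by $L$ on $D$. A *polynomial* always has degree at most $p=\lceil\bar s\rceil$ in each variable.

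### 2.2 Local Stationarity

Calendar time is measured in units comparable to the memory of the series. The observation period is $[0,n]$, and $\bar n=n/\log n$. A process $X(t)\in\mathbb R^d$, whose law may depend on $n$, is observed $k\ge1$ times per unit:
$$
X_i=X(i/k),\qquad u_i=i/(nk),\qquad 0\le i\le T_1=nk .
$$
For a lag $1\le l\le k$, put $\delta_l=(l/k)^H$ and $V_{i,l}=(X_{i+l}-X_i)/\delta_l$. Write $\delta=\delta_1$.

**Definition 2.1.** The process is *locally stationary with roughness $H$* if each $(X_i,V_{i,l})$ has a density $q_{i,l}(x,v)$ with the following properties on $S\times[-3,3]^d$:

- $1/L\le q_{i,l}\le L$;
- $q_{i,l}$ and $\nabla_xq_{i,l}$ are $L$-Lipschitz;
- $|q_{i,l}-q_{i',l}|\le L(|u_i-u_{i'}|+1/n)$ for all $i,i'$.

The last property is a distributional analogue of the condition of Vogt (2012), imposed on the position and the rescaled increment together.

## 3 Multiscale Difference Estimation for locally stationary time series

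In this section we observe $(X_i,Y_i)$ with
$$
Y_i=m(u_i,X_i)+\varepsilon_i,\qquad m\in\mathcal H^s,\quad s\in[s_0,\bar s]. \tag{3}
$$

### 3.1 Estimation Procedure

Let $\Lambda=\lceil n^\alpha\rceil$. Block number $N\ge1$ is the interval $[2N\Lambda,(2N+1)\Lambda]$, provided it lies in $[0,n]$. An index $i$ belongs to a block if $[i/k,i/k+1]$ lies inside it. For $j\ge0$, *group $j$* consists of the blocks whose number is an odd multiple of $2^{j+1}$. Fix a bandwidth $h=2^{-J}$ and put $h_j=2^jh$.

**Step 1. Design estimation.** Let $\varrho=1/\lceil n^{1/(16d+16)}\rceil$. Partition $[0,1]$ into intervals $I$, and $S\times[-3,3]^d$ into cubes $Q$, all of side $\varrho^2$. Take the first index $i$ of each odd-numbered block. Among these indices with $u_i\in I$, compute the fraction with $(X_i,V_{i,l})\in Q$. Divide it by the volume of $Q$ and truncate to $[1/L,L]$.

This defines a histogram in $(u,x,v)$. Let $\hat q_{i,l}(\cdot,v)$ be its multilinear interpolant in $x$, at $u=u_i$, on the grid of mesh $\varrho$ in $S$.

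**Step 2. Difference weights.** For $x\in S$, let $K^x$ be a smooth function supported in $[1/4,3/4]^d$ such that $\int K^xf=f(x)$ for all polynomials $f$. We take a fixed nonnegative bump times the reproducing kernel of the polynomials under that weight. Then $K^x$ and its gradient are bounded uniformly in $x$. With $x_0$ the centre of $S$, put $\varphi(v)=K^{x_0}(x_0+v)$.

For $0<r\le1$, define kernels $K_r$ and $P_r$, which depend on $x$, by
$$
K_r(y)=r^{-d}K^x\Big(x+\frac{y-x}r\Big),\qquad \int P_r\,g=\iint K_r(y)\varphi(v)\,g\big(y+(\delta\wedge r)v\big)\,dy\,dv .
$$
Starting from $r=h_j$, form a ladder of scales by the rule $r'=\min\{1,\max(2r,\delta)\}$, stopping at $1$. Each rung $r$ receives a lag $l(r)$ and a weight $w_r$.

- At the *top rung* $r=1$, set $l(r)=1$ and $w_1(y,v)=P_1(y)\varphi(v)$.
- If $H<G+1/2$ and $\delta\le r<1$, then $r$ is a *gradient rung*. Set $l(r)=1$ and
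$$
w_r(y,v)=\delta^{-1}F_r(y)\cdot\nabla\varphi(v),\qquad F_r(y)=(y-x)\int_r^{r'}K_t(y)\,\frac{dt}t .
$$
- Every other rung is *direct*. Set $l=l(r)=\lceil kr^{1/H}\rceil$ and
$$
w_r(y,v)=-\delta_l^{\,d}\,P_r(y)\,P_{r'}(y+\delta_lv).
$$

The field $F_r$ is of the type used by Bogovskiĭ (1979) to invert the divergence. We show in Appendix A.2 that, for bounded $g$ on $S$,
$$
\int P_{h_j}g=\iint w_1(y,v)g(y)\,dy\,dv+\sum_{r<1}\iint w_r(y,v)\{g(y+\delta_{l(r)}v)-g(y)\}\,dy\,dv. \tag{4}
$$
A local average is thus one global average plus a combination of differences.

**Step 3. Successive correction.** Start from $\hat m_J=0$. For $j=J-1,\dots,0$, compute the residuals $e_i=Y_i-\hat m_{j+1}(u_i,X_i)$.

Let $z=(u,x)$ be a point of the grid of mesh $h_j/p$ in $D$. Choose an interval $I\subset[0,1]$ of length $h_j$ containing $u$. Let $\lambda_i$ be the weights that evaluate at $u$ the least squares polynomial in time, fitted on the indices of group $j$ with $u_i\in I$. Write $D_1e_i=e_i$, and $D_re_i=e_{i+l(r)}-e_i$ for $r<1$. Set
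$$
M_j(z)=\sum_i\lambda_i\Big\{\int P_{h_j}(y)\,\hat m_{j+1}(u_i,y)\,dy+\sum_rW_{i,r}\,D_re_i\Big\},\qquad W_{i,r}=\frac{w_r}{\hat q_{i,l(r)}}\big(X_i,V_{i,l(r)}\big). \tag{5}
$$
Terms with $w_r=0$ are omitted. The remaining residuals have covariates in $S$.

Let $\hat m_j$ be the continuous function that interpolates $M_j$ on the grid and is a polynomial on each dyadic cube of side $h_j$. The estimator is $\hat m_{[h]}=\hat m_0$. The idea of estimating a shrinking residual from fresh samples comes from multilevel Monte Carlo approximation; see Krieg (2019).

### 3.2 Assumptions

**(C1) Local stationarity.** $X$ satisfies Definition 2.1.

**(C2) Unpredictability.** For $x\in S$, $r>0$ and $0<\tau\le1$,
$$
\mathbb P\big(X(t+\tau)\in B(x,r)\mid X(t'),\,t'\le t\big)\le Lr^d\tau^{-Hd}.
$$

**(C3) Path regularity.** For $\tau\le1$, $\mathbb E|X(t+\tau)-X(t)|^2\le L\tau^{2H}$. For $x\in S$ and $r\le1$, the probability that $X$ visits $B(x,r)$ during a given time interval of length $r^{1/H}$ is at most $Lr^d$.

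**(C4) Mixing in calendar time.** Let $\beta(\tau)$ be the supremum over $t$ of the total variation distance between the joint law of the paths before $t$ and after $t+\tau$ and the product of their laws. Then $\beta(\tau)\le L\tau^{-2/\alpha}$.

**(C5) Errors.** The errors are independent of $X$. For all real $a_j$,
$$
\mathbb E\exp\Big(\sum_ja_j\varepsilon_j\Big)\le\exp\Big(L\int_{-\pi}^{\pi}\Big|\sum_ja_je^{\mathrm ij\omega}\Big|^2f_k(\omega)\,d\omega\Big),\qquad f_k(\omega)=\frac{k}{(1+k|\omega|)^{1+2G}} .
$$

Up to constants, $f_k$ is the spectral density of a Matérn process of index $G$ sampled at step $1/k$. The case $G=1/2$ is the Ornstein–Uhlenbeck process. Neither the covariates nor the errors need be Gaussian or Markov.

### 3.3 Convergence rates for weighted averages

A densely sampled path visits a small ball in long runs. The following quantity accounts for them:
$$
\chi(r)=\frac{k^{-1}r^{-d}+r^{1/H-d}+\Lambda}{\bar nh}.
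$$

**Theorem 3.1.** *Assume (C2), (C3) and $\bar nh^{2s_0+1}\ge1$. Replace the covariate blocks by independent blocks with the same individual laws. Let $(\lambda_i)$ be a set of weights from Step 3, and let $h\le r\le1$ and $x\in S$. Suppose that each $\zeta_i$ is a function of the block of $i$ and that $|\zeta_i|\le r^{-d}\mathbf 1\{X_i\in B(x,2r)\}$. Then, with probability at least $1-2n^{-d-4}$,*
$$
\Big|\sum_i\lambda_i(\zeta_i-\mathbb E\zeta_i)\Big|\le C\big\{\sqrt{\chi(r)}+\chi(r)\big\}.
$$

### 3.4 Uniform convergence rates for multiscale difference estimates

For a large constant $C_0$, call a dyadic $h\le1$ *admissible* if
$$
\bar n\,k\,h^{d+1}\ge C_0,\qquad \bar n\,h^{1+(d-1/H)_+}\ge C_0,\qquad \bar n\,h^{2s_0+1}\ge1. \tag{6}
$$

**Theorem 3.2.** *Assume (C1)–(C5). With probability at least $1-C/n$, every admissible $h$ satisfies*
$$
\|\hat m_{[h]}-m\|_\infty\le C\{h^s+\sigma_1(h)\},\qquad \sigma_1(h)^2=\frac1{\bar nh}+\frac1{\bar nk^{1+2G}h^{d+1}}+\frac1{\bar nk^{\kappa}h^{d+1-\nu}} .
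$$

The usual stochastic term of kernel regression corresponds to $1/(\bar nkh^{d+1})$. Here it is divided by $k^{2G}$. The other two terms are the costs of the global average and of linking the scales. The first two conditions in (6) ensure that the observed path reaches every cell.

## 4 Transfer learning framework

### 4.1 Model Setup

The source follows (3) with regression function $m^{(1)}$. The target has $T_0\le n$ observations,
$$
Y_t^{(0)}=m^{(0)}\big(t/T_0,X_t^{(0)}\big)+\varepsilon_t^{(0)},\qquad t=1,\dots,T_0 .
$$
The bias function is $b=m^{(0)}-m^{(1)}$. For $s_0\le s\le\gamma\le\bar s$ and $0\le\eta\le1$, let
$$
\mathcal F(s,\gamma,\eta)=\big\{(m^{(0)},m^{(1)})\in\mathcal H^s\times\mathcal H^s:\ [b]_\gamma\le\eta\big\}.
$$
The choice $s=\gamma=2$ gives the curvature condition of Park (2025). The asymptotics of that paper correspond to bounded $k$. A source that samples the same motion more often corresponds to $n=T_0$ and growing $k$.

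### 4.2 Assumptions for transfer learning

The source satisfies (C1)–(C5). The target satisfies two conditions.

**(T1)** Each $X_t^{(0)}$ has a density between $1/L$ and $L$ on $S$. The sequence obeys the mixing bound in (C4) in its own index.

**(T2)** For all real $a_t$, $\mathbb E[\exp(\sum_ta_t\varepsilon^{(0)}_t)\mid X^{(0)}]\le\exp(L\sum_ta_t^2)$.

The joint law of the two samples is unrestricted. They may share covariates and shocks.

### 4.3 Estimation Procedure

We use the rule of Lepski (1991). Given estimates $\hat f_a$ indexed by dyadic bandwidths and a threshold function $\sigma$, it selects the largest $a$ such that $\|\hat f_a-\hat f_{a'}\|_\infty\le4\sigma(a')$ for all $a'\le a$. Let $C_1$ be a large constant.

**Step 1. Source-domain estimation.** Select $\hat m^{(1)}$ among the admissible $\hat m_{[h]}$, with threshold $C_1\sigma_1$.

**Step 2. Bias estimation.** For dyadic $a\in[T_0^{-1/(d+3)},1]$, let $\hat b_a$ be the least squares polynomial fit, on each dyadic cube of side $a$ in $D$, to the residuals $Y_t^{(0)}-\hat m^{(1)}(t/T_0,X_t^{(0)})$. Use zero where the fit is not unique. Select $\hat b$ with threshold $C_1\sigma_0$, where $\sigma_0(a)^2=\log T_0/(T_0a^{d+1})$.

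**Step 3. Bias-corrected estimation.** Set $\hat m^{\mathrm{TL}}=\hat m^{(1)}+\hat b$.

The procedure does not use $s$, $\gamma$ or $\eta$.

### 4.4 Convergence Rate Analysis

Define
$$
R_{n,k}=\max\Big\{\bar n^{-\frac s{2s+1}},\ (\bar nk^{1+2G})^{-\frac s{2s+d+1}},\ (\bar nk^{\kappa})^{-\frac s{2s+d+1-\nu}},\ (\bar nk)^{-\frac s{d+1}},\ \bar n^{-\frac s{1+(d-1/H)_+}}\Big\} \tag{7}
$$
and
$$
Q_\eta=\eta^{\frac{d+1}{2\gamma+d+1}}\Big(\frac{\log T_0}{T_0}\Big)^{\frac\gamma{2\gamma+d+1}} .
$$

**Theorem 4.1.** *Under the assumptions of Section 4.2, for every pair in $\mathcal F(s,\gamma,\eta)$, with probability at least $1-C/T_0$,*
$$
\|\hat m^{\mathrm{TL}}-m^{(0)}\|_\infty\le C\Big(R_{n,k}+Q_\eta+\sqrt{\log T_0/T_0}\Big).
$$

**Theorem 4.2.** *Fix any covariate processes satisfying (C1)–(C4) and (T1). Let the two error sequences be centred, stationary and Gaussian, independent of each other and of the covariates. Suppose that their spectral densities are at least $f_k/L$ for the source and $1/L$ for the target. Fix $\xi<1/2$. Then, with constants that may also depend on $\xi$,*
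$$
\inf_{\hat m}\ \sup_{\mathcal F(s,\gamma,\eta)}\mathbb P\Big(\|\hat m-m^{(0)}\|_\infty\ge c\big[R_{n,k}+Q_\eta\mathbf 1\{\eta\ge T_0^{-\xi}\}\big]\Big)\ge\frac15 .
$$
*The infimum is over all estimators based on both samples, including those that know the laws of the covariates and errors.*

Hence **$R_{n,k}+Q_\eta$ is the minimax rate** whenever $\eta\ge T_0^{-\xi}$, since then $\sqrt{\log T_0/T_0}\le Q_\eta$. If $n=T_0$, it is the minimax rate for all $\eta\in[0,1]$. Indeed, take $\xi>\bar s/(2\bar s+1)$. For $\eta<T_0^{-\xi}$, both $Q_\eta$ and $\sqrt{\log T_0/T_0}$ are then smaller than the first term of (7).

## 5 Examples

**Proposition 5.1.** *Let $U$ have independent coordinates of the form $\int_{-\infty}^tg(t-t')\,dW(t')$, where $W$ is a Brownian motion and $g(\tau)=\tau^{H-1/2}(1-\tau)_+^2$. For $H=1/2$ one may also take $g(\tau)=e^{-\tau}$. Let*
$$
X(t)=\mu(t/n)+\Sigma(t/n)U(t),
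$$
*with $\mu$ and $\Sigma$ Lipschitz and $\Sigma$ invertible on $[0,1]$. Let $\varepsilon_i=\varepsilon(i/k)$ for an independent centred stationary Gaussian process with spectral density $(1+\omega^2)^{-G-1/2}$. Then (C1)–(C5) and the source error condition of Theorem 4.2 hold, with one $L$ for all $n$ and $k$.*

Take $s=2$, $H=G=1/2$ and $k=\bar n^{\vartheta}$. The table gives the range of $\vartheta$ on which each term of (7) dominates.

| Source rate $R_{n,k}$ | $d\le4$ | $d=5,6$ | $d\ge7$ |
|---|---|---|---|
| $(\bar nk^2)^{-2/(d+5)}$ | $[0,\frac d{10}]$ | $[0,\frac2{d+1}]$ | $[0,\frac2{d+1}]$ |
| $(\bar nk)^{-2/(d+3)}$ | – | $[\frac2{d+1},\frac{d-2}5]$ | $[\frac2{d+1},\frac4{d-1}]$ |
| $\bar n^{-2/5}$ | $[\frac d{10},\infty)$ | $[\frac{d-2}5,\infty)$ | – |
| $\bar n^{-2/(d-1)}$ | – | – | $[\frac4{d-1},\infty)$ |

The column $d\le4$, with $n=T_0$ and $\gamma=2$, gives (2). The fourth term of (7) matters for rougher covariates. It is strictly the largest when, for instance, $(s,G,H,d,\vartheta)=(2,\frac12,\frac18,9,\frac34)$. So none of the five terms can be dropped.

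## 6 Discussion

### 6.1 Discussions on Multiscale Difference Estimation

Each term of (7) corresponds to a different obstacle.

1. A function of time alone hardly changes between neighbouring dates. It must be learned from $n$ effectively independent levels.
2. When the covariate jumps across cells, each difference is a new observation with noise variance of order $k^{-2G}$.
3. When it moves slowly through cells and $H<G+1/2$, differences measure the gradient. The effective dimension drops by two. Related gains from observed derivatives appear in Hall and Yatchew (2007). If $H>G+1/2$, the useful lag is the time needed to cross a cell.
4. There are only $nk$ design points. This is the rate of noiseless interpolation at random points (Bauer et al., 2017).
5. When $d>1/H$, even the continuous path leaves holes.

The gain in the second term requires signed weights. If the error correlations are nonnegative, a smoother with nonnegative weights has the same bias as under independent errors of equal variance, and at least the same variance.

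### 6.2 Discussions on Transfer Learning Framework

Let $n=T_0$. The target-only rate is $(\log T_0/T_0)^{s/(2s+d+1)}$, as in Stone (1982). Transfer improves on it if and only if $k\to\infty$ and either $\gamma>s$ or $\eta\to0$.

In the diffusive example with $d\le6$, the source is more informative than an independent sample of the same size when $0<\vartheta<d/5$, and less informative when $\vartheta>d/5$. With one covariate, all the available gain is reached at $k\asymp\bar n^{1/10}$.

These conclusions do not contradict (1), whose mixing assumption excludes growing $k$. Our assumptions allow far stronger dependence between source observations, but ask more of the errors.

### 6.3 Concluding Remarks

The value of a dense source depends on its span, its sampling frequency and the roughness of its paths. We have assumed that $H$ and $G$ are known and that the source errors are sub-Gaussian and independent of the source covariates. We have not treated the line $H=G+1/2$, errors smoother than a diffusion, or additional measurement noise. The results concern rates, and the tuning constants have not been calibrated numerically.

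## Appendix A

We first record two consequences of $\bar nh^{2s_0+1}\ge1$. By the choice of $\alpha$,
$$
\Lambda/(\bar nh^3)\le n^{-c}. \tag{8}
$$
Next, the blocks of group $j$ recur with period $2^{j+3}\Lambda$. The interval $I$ of Step 3 therefore meets of order $nh/\Lambda\to\infty$ of them and contains of order $nhk$ of their indices. After rescaling $I$ to $[0,1]$, the distribution of these $u_i$ tends to the uniform law, uniformly in $j,I,k$. The normalized polynomial Gram matrix is thus uniformly invertible, and
$$
|\lambda_i|\le C/(nhk),\qquad\sum_i|\lambda_i|\le C. \tag{9}
$$

### A.1 Proof of Theorem 3.1

Let $O$ be $1/k$ times the number of indices in a given block with $X_i\in B(x,2r)$. By (C3), $\mathbb EO\le C\Lambda r^d$. Condition on the path up to one index of the block. By (C2), the expected contribution to $O$ of that index and all later ones is at most
$$
\frac1k+\int_0^\Lambda\min\{1,Cr^d(\tau\wedge1)^{-Hd}\}\,d\tau\le C\theta,\qquad\theta=k^{-1}+r^{1/H}+\Lambda r^d .
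$$
When $Hd=1$, the additional term $r^d\log(1/r)$ is absorbed by $\Lambda r^d$.

Expand $O^q$, order the indices and condition successively, as in Kac's moment formula. This gives
$$
\mathbb EO^q\le q!\,C\Lambda r^d(C\theta)^{q-1}.
$$
Let $Z_N$ be the sum of $\lambda_i\zeta_i$ over block $N$. By (9), $|Z_N|\le CO/(nhr^d)$, and at most $Cnh/\Lambda$ blocks contribute. Hence
$$
\sum_N\mathbb E|Z_N|^q\le q!\,C^q\Big(\frac\theta{nhr^d}\Big)^{q-1}=q!\,C^q\Big(\frac{\chi(r)}{\log n}\Big)^{q-1}.
$$

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If independent variables satisfy $\sum\mathbb E|Z_N|^q\le\frac12q!\,vw^{q-2}$ for all integers $q\ge2$, then $|\sum(Z_N-\mathbb EZ_N)|\le\sqrt{2vy}+wy$ with probability at least $1-2e^{-y}$. Take $v=w=C\chi(r)/\log n$ and $y=(d+4)\log n$. ∎

### A.2 Proof of Theorem 3.2

The estimator uses only observations inside blocks. By (C4) and induction, the joint law of the covariate blocks is within $n\beta(\Lambda)\le L/n$, in total variation, of the product of their laws. The errors are independent of the covariates. We may therefore assume that the covariate blocks are independent.

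Each ladder has at most $C\log n$ rungs, and there are at most $n^{d+2}$ tuples $(h,j,z,r)$. All probabilistic bounds below hold simultaneously, by a union bound, outside an event of probability $C/n$. The constants do not depend on $C_0$.

**(i) The representation (4).** The kernel $K_r$ is supported in $(1-r)x+r[1/4,3/4]^d$, which stays in $S$ under shifts of size $r/4$. So $P_r$ is supported in $S\cap B(x,r)$ and is bounded by $Cr^{-d}$. It reproduces polynomials at $x$, and in particular $\int P_r=1$.

The top rung in (4) contributes $\int P_1g$. For a direct rung, the substitution $y'=y+\delta_lv$ shows that its term equals $\int(P_r-P_{r'})g$.

For a gradient rung, put $\bar g(y)=\int\varphi(v)g(y+\delta v)\,dv$. For $t\ge\delta$,
$$
\int P_tg=\int K^x(y)\,\bar g\big(x+t(y-x)\big)\,dy .
$$
Differentiating in $t$ and integrating over $[r,r']$ gives $\int(P_r-P_{r'})g=-\int F_r\cdot\nabla\bar g$. Since $\int\nabla\varphi=0$,
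$$
\nabla\bar g(y)=-\delta^{-1}\int\nabla\varphi(v)\{g(y+\delta v)-g(y)\}\,dv .
$$
So this term also equals $\int(P_r-P_{r'})g$, and (4) follows by telescoping.

At a direct rung, both $\delta_l$ and $r'$ lie between $r\vee\delta$ and $2(r\vee\delta)$. At a gradient rung, $r'\le2r$, $|F_r|\le Cr^{1-d}$ and $|\nabla F_r|\le Cr^{-d}$. Thus every $w_r$ is supported where $y\in S\cap B(x,2r)$ and $|v|\le3$. For $r<1$ we also have $y+\delta_{l(r)}v\in S$ there. Moreover,
$$
|w_r|\le Cr^{-d}\ \ \text{(top and direct rungs)},\qquad |w_r|\le C(r/\delta)\,r^{-d}\ \ \text{(gradient rungs)}. \tag{10}
$$

**(ii) The design estimate.** Each time interval of the histogram contains at least $n^{3/4}$ odd-numbered blocks. By Hoeffding's inequality, all fractions are within $n^{-1/3}$ of their means, for all of the at most $C\log^2n$ lags in use. We have $n^{-1/3}\varrho^{-4d}\le C\varrho^2$. With (C1), the histogram is therefore within $C\varrho^2$ of $q_{i,l}$.

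Since $\nabla_xq_{i,l}$ is Lipschitz, interpolation at mesh $\varrho$ has error $O(\varrho^2)$ and gradient error $O(\varrho)$. Consequently $A_{i,l}=q_{i,l}/\hat q_{i,l}-1$ satisfies
$$
|A_{i,l}|+|\nabla_xA_{i,l}|\le C\varrho\quad\text{almost everywhere}. \tag{11}
$$

**(iii) Sums over the ladder.** Put $r_*=h_j\vee\delta$. We claim that
$$
\sum_r\sqrt{\chi(r)}+\sum_{r\text{ gradient}}\frac r{r_*}\sqrt{\chi(r)}\le CC_0^{-1/2}+o(1). \tag{12}
$$
In the first sum, the term $k^{-1}r^{-d}$ gives a geometric series controlled by (6). The same holds for $r^{1/H-d}$ if $d>1/H$. Otherwise $r^{1/H-d}\le\Lambda$. The terms with $\Lambda$ total $o(1)$ by (8).

At a gradient rung, $r\ge r_*$ and $k^{-1}\le r^{1/H}$. Hence
$$
\Big(\frac r{r_*}\Big)^2\chi(r)\le\frac{2r^{2+1/H-d}+\Lambda}{\bar nh\,r_*^2}.
$$
If $d>2+1/H$, the first part decreases geometrically from at most $2r_*^{1/H-d}/(\bar nh)\le2/C_0$. All remaining parts are at most $C\Lambda/(\bar nh^3)$, so (8) proves (12).

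In particular $\chi(r)\le1$ for large $C_0$ and $n$. Theorem 3.1, (9) and (C3) then give
$$
\sum_i|\lambda_i|\,\mathbf 1\{X_i\in B(x,2r)\}\le Cr^d. \tag{13}
$$

**(iv) One correction step.** Define
$$
E_j=\|\hat m_j-m\|_\infty+h_j\|\nabla(\hat m_j-m)\|_\infty ,
$$
where the gradient is taken in $(u,x)$ and its norm is an essential supremum. Fix $j$ and $z$, and let $g=m-\hat m_{j+1}$. Put $\Gamma_{i,1}=g(u_i,X_i)$, and for $r<1$ put
$$
\Gamma_{i,r}=g(u_i,X_{i+l(r)})-g(u_i,X_i).
$$
Let $\mathbb E'$ integrate over the covariates of group $j$ only. Neither $g$ nor $\hat q$ depends on them. By (5), $M_j(z)-m(z)=\sum_{a=1}^5S_a$, where
$$
\begin{aligned}
S_1&=\sum_i\lambda_i\int P_{h_j}m(u_i,\cdot)-m(z),\\
S_2&=\sum_i\lambda_i\Big\{\sum_r\mathbb E'[W_{i,r}\Gamma_{i,r}]-\int P_{h_j}g(u_i,\cdot)\Big\},\\
S_3&=\sum_r\sum_i\lambda_i\big\{W_{i,r}\Gamma_{i,r}-\mathbb E'[W_{i,r}\Gamma_{i,r}]\big\},\\
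S_4&=\sum_{r<1}\sum_i\lambda_iW_{i,r}\big\{g(u_{i+l(r)},X_{i+l(r)})-g(u_i,X_{i+l(r)})\big\},\\
S_5&=\sum_r\sum_i\lambda_iW_{i,r}D_r\varepsilon_i .
\end{aligned}
$$

*Analysis of $S_1$.* The weights $\lambda_iP_{h_j}$ reproduce polynomials at $z$, have bounded total mass, and are supported within $h_j$ of $z$. Taylor's theorem gives $|S_1|\le Ch_j^s$.

*Analysis of $S_2$.* By (4), the expression in braces is the right side of (4) for $g(u_i,\cdot)$, with $w_r$ replaced by $w_rA_{i,l(r)}$. By (10) and (11), a top or direct rung contributes at most $C\varrho E_{j+1}$.

At a gradient rung, fix $v$ and let $\Phi(y)=F_r(y)\cdot\nabla\varphi(v)\,A_{i,1}(y,v)$, extended by zero. Then $\|\nabla\Phi\|_{L^1}\le C\varrho$. Moving the difference onto $\Phi$ gives
$$
\frac1\delta\Big|\int\Phi(y)\{g(u_i,y+\delta v)-g(u_i,y)\}\,dy\Big|=\frac1\delta\Big|\int\{\Phi(y-\delta v)-\Phi(y)\}\,g(u_i,y)\,dy\Big|\le C\varrho E_{j+1}.
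$$
Therefore $|S_2|\le C\varrho(\log n)E_{j+1}=o(1)E_{j+1}$.

*Analysis of $S_3$.* At top and direct rungs, $|W_{i,r}\Gamma_{i,r}|\le CE_{j+1}r^{-d}$. At a gradient rung, on the support of the weight,
$$
|\Gamma_{i,r}|\le CE_{j+1}\min(1,\delta/h_j)=CE_{j+1}\,\delta/r_* ,
$$
so that $|W_{i,r}\Gamma_{i,r}|\le CE_{j+1}(r/r_*)r^{-d}$. Apply Theorem 3.1 conditionally on the errors and on the covariates outside group $j$. With (12), it gives
$$
|S_3|\le\{CC_0^{-1/2}+o(1)\}E_{j+1}.
$$

*Analysis of $S_4$.* The difference in braces is at most $E_{j+1}l(r)/(nkh)$. Use (10), (13), $l(r)\le k$ at direct rungs, and $k\delta\ge1$ at gradient rungs. Each rung then contributes at most $CE_{j+1}/(nh)$. Thus $|S_4|=o(1)E_{j+1}$.

*Analysis of $S_5$.* The weights depend only on covariates, so we condition on all of them. Since $1+2G\le2$,
$$
f_k(\omega)\le k,\qquad |e^{\mathrm il\omega}-1|^2f_k(\omega)\le4k\,(l/k)^{1+2G}.
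$$
By (C5) and Parseval's identity, the contribution of rung $r$ is sub-Gaussian. Its variance proxy is $Ck\sum_i\lambda_i^2W_{i,r}^2$ if $r=1$, and that quantity times $(l(r)/k)^{1+2G}$ if $r<1$. By (9), (10) and (13), with the required probability the contribution is at most $C$ times the square root of
$$
\frac1{\bar nh}\quad(r=1),\qquad\frac1{\bar nh\,k^{1+2G}r^d}\quad(r<\delta),\qquad\frac{r^{\nu-d}}{\bar nh\,k^\kappa}\quad(\delta\le r<1).
$$
The last expression uses $k^{-1-2G}\delta^{-2}=k^{-\kappa}$ at gradient rungs, and $l(r)/k\le2r^{1/H}$ at direct rungs.

There is at most one rung below $\delta$. The sum over the rungs in $[\delta,1)$ is geometric if $d\ne\nu$. If $d=\nu$, then $\nu=2$ and $\kappa>0$, and the factor $k^{-\kappa/2}$ absorbs the number of these rungs, which is at most $C\log(2k)$. In all cases $|S_5|\le C\sigma_1(h)$.

**(v) Conclusion.** On a cube of side $h_j$, interpolation reproduces the Taylor polynomial of $m$. It maps data bounded by one to a polynomial bounded by $C$, with gradient bounded by $C/h_j$. Since $s>1$, it follows that
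$$
E_j\le C\max_z|M_j(z)-m(z)|+Ch_j^s\le C\{h_j^s+\sigma_1(h)\}+\{CC_0^{-1/2}+o(1)\}E_{j+1}.
$$
Choose $C_0$, and then $n$, so large that the last coefficient is at most $2^{-\bar s-1}$. As $E_J\le C$, iteration gives
$$
E_0\le C\sum_{j=0}^J2^{-j(\bar s+1)}\{2^{js}h^s+\sigma_1(h)\}\le C\{h^s+\sigma_1(h)\}.\qquad∎
$$

## Appendix B

### B.1 Proof of Theorem 4.1

**(i) The selection rule.** Suppose that $\|\hat f_a-f\|_\infty\le\mathsf b(a)+\sigma(a)$ on a range of consecutive dyadic bandwidths. Suppose also that $\mathsf b$ is nondecreasing and $\sigma(2a)\le\sigma(a)\le C\sigma(2a)$. We show that the selected estimate has error at most $C\min_a\{\mathsf b(a)+\sigma(a)\}$.

If $\mathsf b>\sigma$ at the smallest bandwidth $a_0$, comparison with $\hat f_{a_0}$ bounds the error by $6\mathsf b(a_0)$, which suffices. Otherwise let $a_*$ be the largest bandwidth with $\mathsf b\le\sigma$. It passes the test, so the error is at most $6\sigma(a_*)$. For $a\le a_*$ we have $\sigma(a)\ge\sigma(a_*)$. For $a>a_*$ we have $\mathsf b(a)\ge\sigma(2a_*)\ge\sigma(a_*)/C$. This proves the claim.

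**(ii) The source.** Take a dyadic $h$ between $C_0R_{n,k}^{1/s}$ and twice that number. The first, fourth and fifth terms of (7) make it admissible. The first three give $\sigma_1(h)\le Ch^s$. By Theorem 3.2 and (i),
$$
\|\hat m^{(1)}-m^{(1)}\|_\infty\le CR_{n,k}
$$
with probability at least $1-C/n$.

**(iii) The target.** For a dyadic cube of side $a$, let $\Psi_t$ be the vector of monomials in the rescaled coordinates of $(t/T_0,X_t^{(0)})$, multiplied by the indicator of the cube. By (T1) and $T_0a\to\infty$, the mean of the Gram matrix
$$
(T_0a^{d+1})^{-1}\sum_t\Psi_t\Psi_t^\top
$$
has eigenvalues in $[c,C]$.

Split the dates into residue classes modulo $\Lambda_0=\lceil T_0^\alpha\rceil$. Within each class the covariates may be replaced by independent ones, at a total cost in probability of $CT_0\beta(\Lambda_0)\le C/T_0$. Put $N_a=T_0a^{d+1}/\Lambda_0$, which is at least $T_0^c$. By Bernstein's inequality, all entries of all class sums are within $C\sqrt{N_a\log T_0}$ of their means. So, with probability at least $1-C/T_0$, all Gram matrices have eigenvalues in $[c/2,2C]$.

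On this event each cube contains at most $CT_0a^{d+1}$ points. The fit reproduces polynomials, and it maps *any* data bounded by one to a function bounded by $C$. This controls the effect of the source error, whatever its dependence on the target. By (T2), the coefficients fitted to the target errors are conditionally sub-Gaussian with variance proxy $C/(T_0a^{d+1})$. A union bound now gives, for all $a$,
$$
\|\hat b_a-b\|_\infty\le C(\eta a^\gamma+R_{n,k})+C'\sigma_0(a),
$$
where $C'$ does not depend on $C_1$.

The bandwidth that balances $\eta a^\gamma$ and $\sigma_0(a)$ exceeds $T_0^{-1/(d+3)}$. If it exceeds one, take $a=1$. Applying (i) with $C_1\ge C'$ and adding the source error completes the proof. ∎

### B.2 Proof of Theorem 4.2

It suffices to treat the largest term of the claimed bound. We use the following consequence of Tsybakov (2009, Theorem 2.5). Suppose that $M+1$ hypotheses have target functions at mutual distance at least $2\rho$. Suppose that the average Kullback–Leibler divergence of the last $M$ from the first is at most $(\log M)/10$. Then, for large $M$, every estimator errs by at least $\rho$ with probability at least $1/2$ under one of them.

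Let $\psi$ be a nonzero smooth function supported in the open unit cube, and let $c_0$ be a small constant. In (i)–(iii) we take $m^{(0)}=m^{(1)}$ and write $h_*=R_{n,k}^{1/s}$. Note that $\log(1/h_*)\asymp\log n$.

Consider a mean function $f$ that vanishes unless $u\in[1/4,3/4]$. Put $\mathsf f_j=f(u_j,X_j)$, extended by zero to $j\in\mathbb Z$. Let $\Omega$ be the covariance matrix of the source errors. Given the covariates, the source contributes
$$
\tfrac12\mathsf f^\top\Omega^{-1}\mathsf f=\tfrac12\sup_{a\neq0}\frac{(a^\top\mathsf f)^2}{a^\top\Omega a}\le C\int_{-\pi}^\pi\Big|\sum_j\mathsf f_je^{\mathrm ij\omega}\Big|^2\frac{d\omega}{f_k(\omega)} \tag{14}
$$
to the divergence from the zero function, by the Cauchy–Schwarz inequality. The target contributes at most $C\sum_tf(t/T_0,X^{(0)}_t)^2$. The full divergence is the expectation of the sum of the two contributions.

**(i) The first term.** Take a dyadic $h\in(h_*/2,h_*]$. Place a smooth bump of height of order $c_0h^s$, depending on $u$ only, in one of the $M=1/(2h)$ dyadic intervals of length $h$ in $[1/4,3/4]$. These functions lie in $\mathcal H^s$.

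We have $1/f_k(\omega)\le C(k^{-1}+k|e^{\mathrm i\omega}-1|^2)$. By (14) and $T_0\le n$, the average divergence is at most
$$
Cc_0^2\,nh^{2s+1}\{1+(nh)^{-2}\}\le Cc_0^2\log n .
$$
For small $c_0$ this gives the lower bound $ch^s$.

**(ii) The second and third terms.** Take $h$ as in (i). Use $f_z=c_0h^s\psi((\cdot-z)/h)$, where $z$ runs over the lower corners of the $M=h^{-d-1}/2$ dyadic cubes of side $h$ in $[1/4,3/4]\times S$. With $l$ running over the powers of two up to $k$,
$$
\frac1{f_k(\omega)}\le\frac Ck\Big\{1+\sum_l(k/l)^{1+2G}|e^{\mathrm il\omega}-1|^2\Big\}.
$$
Indeed, the first term suffices if $|\omega|\le1/k$. Otherwise some $l$ has $l|\omega|\in[1/2,\pi]$.

The bumps have disjoint supports, so for any points $Z,Z'$,
$$
\sum_z\{f_z(Z)-f_z(Z')\}^2\le Cc_0^2h^{2s}\min(1,|Z-Z'|^2/h^2).
$$
By (14), Parseval's identity and (C3), the average divergence is at most
$$
Cc_0^2\,nh^{2s+d+1}\Big\{1+\sum_{\tau=l/k}\tau^{-1-2G}\min\Big(1,\frac{\tau^{2H}}{h^2}\Big)\Big\}\le Cc_0^2\,nh^{2s+d+1}\min\{k^{1+2G},\,k^\kappa h^{-\nu}\}.
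$$
For the first bound in the last minimum, replace the inner minimum by one. For the second, the series is dominated by a geometric series with largest term at $\tau=1/k$ when $H<G+1/2$, and at $\tau\asymp h^{1/H}$ when $H>G+1/2$.

If the second or third term of (7) is the largest, the right side is at most $Cc_0^2\log n$. The lower bound $ch^s$ follows.

**(iii) The fourth and fifth terms.** Suppose that one of these is the largest. For the fifth, this forces $d>1/H$. Take a dyadic $h\in(c_1h_*/2,c_1h_*]$ with $c_1$ small. Then
$$
nh^{d+1}\min(k,h^{-1/H})\le c_1\log n. \tag{15}
$$
Fix a cube $B\subset S$ of side $h$. Consider the $1/(2h)$ cells $[2zh,(2z+1)h]\times B$, where $z$ is an integer. We show that, with probability tending to one, some cell contains no source observation.

By (C3), the probability that an observed source covariate falls in $B$ during a given period of length $\Lambda$ is at most $C\Lambda h^d\min(k,h^{-1/H})$. By (15), this is at most
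$$
p_n=Cc_1\Lambda\log n/(nh).
$$
Here $p_n\ge1/n$, and $p_n\to0$ because $h_*\ge\bar n^{-1/3}$.

Divide the calendar period of one cell into $N\le2nh/\Lambda$ consecutive pieces of length $\Lambda$, the last possibly shorter. Let $\pi_j$ be the probability of no observation in $B$ during the first $j$ pieces, with $\pi_{-1}=\pi_0=1$. By (C4),
$$
\pi_j\ge\pi_{j-1}-p_n\pi_{j-2}-Ln^{-2}.
$$
For small $c_1$ we have $(1-3p_n)^N\ge n^{-12Cc_1}\ge h^{1/2}\ge n^{-1/2}$.

Induction, as in the proof of the Lovász local lemma, now gives $\pi_j\ge(1-3p_n)\pi_{j-1}$. Indeed, the induction hypothesis implies $\pi_{j-2}\le2\pi_{j-1}$ and $Ln^{-2}\le p_n\pi_{j-1}$. So each cell is empty with probability at least $h^{1/2}$. The cells are separated in calendar time by $nh\ge\Lambda$. By (C4), the probability that none is empty is at most
$$
(1-h^{1/2})^{1/(2h)}+L/(n^2h)\longrightarrow0 .
$$

By (T1) and (15), the expected number of target points in all the cells is at most $LT_0h^d\le C(\log n)/h$. By Markov's inequality, there are at most $h^{-2s}$ of them with probability tending to one.

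Put a bump $\pm c_0h^s\psi$, rescaled to the cell, in every cell, with independent fair signs. The resulting functions lie in $\mathcal H^s$. Condition on covariates for which both events above hold, and on all signs except that of the first cell without source observations. The two remaining hypotheses give the source the same law. Their divergence, which comes from the target alone, is at most $Cc_0^2\le1/2$.

By Pinsker's inequality, every estimator then errs by at least $c_0h^s\|\psi\|_\infty$ with conditional probability at least $1/4$. Averaging over the covariates and signs gives probability at least $1/4-o(1)\ge1/5$.

**(iv) The bias term.** Let $\eta\ge T_0^{-\xi}$ and $m^{(1)}=0$. Take a dyadic $a\asymp\{\log T_0/(T_0\eta^2)\}^{1/(2\gamma+d+1)}$. Let $m^{(0)}$ be zero or one of the $M=a^{-d-1}$ bumps $c_0\eta a^\gamma\psi((\cdot-z)/a)$. These pairs belong to $\mathcal F(s,\gamma,\eta)$ because $\gamma\ge s$ and $\eta\le1$.

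The average divergence is at most $Cc_0^2T_0\eta^2a^{2\gamma+d+1}\le Cc_0^2\log T_0$, while $\log M\ge c\log T_0$. The separation is of order $\eta a^\gamma\asymp Q_\eta$. ∎

## Appendix C

### C.1 Proof of Proposition 5.1

Constants here may depend on $\mu$ and $\Sigma$. For $\tau\le1$, an increment of one coordinate of $U$ has variance
$$
\int_0^\tau g(t)^2\,dt+\int_0^\infty\{g(t+\tau)-g(t)\}^2\,dt\le C\tau^{2H}.
$$
Its conditional variance given the past of $W$ is $\int_0^\tau g^2\ge c\tau^{2H}$. This proves (C2) and the first part of (C3).

It also shows that $(U(t),\tau^{-H}\{U(t+\tau)-U(t)\})$ has a bounded and uniformly nonsingular covariance matrix. Apply $\Sigma(u_i)$ to both components of this vector, with $\tau=l/k$, and add $\mu(u_i)$ to the first. The resulting mean and covariance are within $C/n$ of those of $(X_i,V_{i,l})$. Gaussian densities depend smoothly on these parameters, so (C1) follows.

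For the second part of (C3) we may assume that $r$ is small. On $[t,t+r^{1/H}]$, regress $U(t')$ on $U(t)$. The coefficient is $1+O(r^2)$, and the residual process is independent of $U(t)$. Its supremum $Z$ satisfies $\mathbb EZ^d\le Cr^d$, by Dudley's entropy bound and Gaussian concentration. A visit of $X$ to $B(x,r)$ forces $U(t)$ to lie within $C(r+Z)$ of $\Sigma(t/n)^{-1}\{x-\mu(t/n)\}$. This has probability at most $C\,\mathbb E(r+Z)^d\le Cr^d$.

Condition (C4) holds because $U$ is either $1$-dependent or an Ornstein–Uhlenbeck process, which is geometrically $\beta$-mixing.

Finally, the sampled errors have spectral density
$$
k\sum_{j\in\mathbb Z}\{1+k^2(\omega+2\pi j)^2\}^{-G-1/2}\asymp f_k(\omega),\qquad|\omega|\le\pi .
$$
This gives both (C5) and the source error condition of Theorem 4.2. ∎
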